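\documentclass[reqno,11pt]{amsart}
\usepackage{a4wide,amssymb,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TVa}{TV_{\mathrm a}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\sign}{sign}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title[Limits of Local Adaptivity in Multiresolution Estimation]
{Statistical Multiresolution Estimation over All Cubes:
Limits of Local Adaptivity and a Convex Remedy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A statistical multiresolution estimator minimizes a regularization functional
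among the images whose residual passes a test on each of many windows. Such
estimators are widely regarded as locally adaptive. We examine this for direct
observations in Gaussian noise on a grid of side $m$, with residual sums tested
on all cubes. In dimension two, for total variation and for the Dirichlet
energy, there are images on which the estimator draws stripes, stronger than the
noise, across blank regions of size comparable to $m$. In dimension $d\geq3$ the
constraint itself is the obstacle: every estimator that satisfies it misses the
pointwise oracle error on some image by a factor $m^{(d-2)/(2d-2)-o(1)}$, and
the exponent is exact for $d=3$. We then cap the Lagrange multipliers in a scale
dependent way. For anisotropic total variation, a sufficiently small cap and a
slightly enlarged threshold, the resulting convex program satisfies a pointwise
oracle inequality in every dimension and keeps the smoothness guarantee of the
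original method.
\end{abstract}

\maketitle

\section{Introduction}\label{intro}

Many imaging experiments return noisy values of an unknown object $u^0$ on a
grid $X=\{1,\dots,m\}^d$. We study the basic model
\begin{equation}\label{model}
  Y(x)=u^0(x)+\eps(x),\qquad x\in X,
\end{equation}
with independent $N(0,\sigma^2)$ errors. A typical object is flat in some places
and textured in others. One therefore wants a \emph{locally adaptive} estimator,
whose error at a pixel depends only on the regularity of $u^0$ near that pixel.

Frick, Marnitz and Munk \cite{FMM12} proposed to achieve this by regularizing
under constraints on a large system of overlapping windows. They made the method
computable for images and left its statistical analysis largely open. We show
that the classical version of the method is not locally adaptive, and we give a
modification that is.

\subsection{Multiresolution Estimation and Local Adaptivity}

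For a system $\cS$ of subsets of $X$ put
\[
  \mu_S(v)=\frac1{\sqrt{\#S}}\Bigl|\sum_{x\in S}v(x)\Bigr|,
  \qquad T(v)=\max_{S\in\cS}\mu_S(v).
\]
Unless stated otherwise, $\cS$ consists of all cubes in $X$. A \emph{statistical
multiresolution estimator (SMRE)} is a solution of
\begin{equation}\label{smre}
  \min_{u\in\R^X}J(u)\quad\text{s.t.}\quad T(Y-u)\leq q.
\end{equation}
The usual threshold is the $\alpha$-quantile $q_\alpha$ of $T(\eps)$. It makes
$u^0$ feasible with probability $\alpha$, which gives the \emph{smoothness
guarantee} $\Prob(J(\hat u)\leq J(u^0))\geq\alpha$.

To measure local adaptivity, let $B(x,h)=\{y\in X:\abs{y-x}_\infty<h\}$ and
\[
  b(x,h)=\max_{y\in B(x,h)}\abs{u^0(y)-u^0(x)},\qquad
  \cE(x)=\min_{h=1,\dots,m}\Bigl(b(x,h)+\sigma\sqrt{\log m}\;h^{-d/2}\Bigr).
\]
This is the familiar error bound for a moving average whose width is chosen at
each pixel by an oracle. The \emph{adaptation ratio} of an estimator is
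\[
  \Pi(\hat u,u^0)=\max_{x\in X}\frac{\abs{\hat u(x)-u^0(x)}}{\cE(x)}.
\]
We call $\hat u$ locally adaptive if $\Pi\leq C$ with probability at least
$\alpha$, where $C$ depends neither on $u^0$ nor on $m$. Our results are as
follows.
\begin{enumerate}[i)]
\item For $d=2$, SMREs based on total variation or on the Dirichlet energy have
$\Pi$ of order $m$ on suitable images. Far from the support of $u^0$ they can be
less accurate than the raw data (Theorem \ref{thm:ghost}).
\item For $d\geq3$, every estimator that satisfies the constraint in
\eqref{smre} has $\Pi\geq m^{(d-2)/(2d-2)-o(1)}$ on some image (Theorem
\ref{thm:nogo}). Hence no choice of $J$ helps. For $d=3$ the exponent $1/4$ is
exact (Proposition \ref{prop:sharp}).
\item For anisotropic total variation, a convex relaxation of \eqref{smre} with
sufficiently small penalty weights and threshold $(1+\eta)q_\alpha$ is locally
adaptive in every dimension. It still uses all cubes and has the smoothness
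guarantee (Theorem \ref{thm:cap}).
\end{enumerate}

\subsection{Analytic Challenges and Related Work}

\subsubsection{Multiresolution Methods}
Estimation under multiresolution constraints goes back to Nemirovski, see
\cite{Nem00}. For $d=1$, regularization within the feasible set of \eqref{smre}
is studied in \cite{DKM09}. Nearly minimax rates were obtained for Sobolev
functionals in \cite{GLM18}, for total variation in \cite{ALM21} and for inverse
problems in \cite{AM20}. Related polyhedral estimates are analysed in
\cite{JN20}. The rates in \cite{GLM18,ALM21,AM20} concern global losses over
smoothness classes, and they do not say where in the image the error is made.
Local adaptivity is a main motivation in \cite{FMM12,FMM13,HLM22}, where the
evidence for overlapping windows is numerical.

Pointwise oracle bounds are classical for local bandwidth selection
\cite{Lep90,LMS97,GN97}, and wavelet thresholding is spatially adaptive as well
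\cite{DJ94}. For total variation penalized least squares, there are recent
pointwise representations on graphs \cite{CG26} and elementwise bounds for
planar images that are constant on rectangles \cite{Zha26}. A different conflict
between global and local requirements is described in \cite{CLZ07}. We know of
no earlier result showing that a multiresolution constraint obstructs local
adaptivity.

\subsubsection{Analytic Challenges}
The difference of two large cubes that almost coincide is a long, thin set. The
constraint therefore forces $\hat u$ to carry a certain mass on this set, but
does not prescribe where along the set the mass lies. For $d=2$ the functional
may place it in a blank region. For $d\geq3$ the forced structure can be so
faint that the data do not reveal which parts of the set are blank.

The remedy is to limit the force that any one cube exerts. Penalized forms of
local constraints appear as computational devices in \cite{DHR11,ACL16}, where
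the penalty is increased in order to recover the constrained problem. We keep it
small and let it depend on the scale. Since window averages destroy the maximum
principle, the analysis borrows other tools from regularity theory: point
selection (cf.\ \cite{PQS07}), density estimates for level sets (cf.\
\cite{Mag12}) and exponential weights. The global bound uses a truncation
argument of Ledoux \cite{Led03}.

\subsection{Organization of the Paper}
Section \ref{main} states the results and Section \ref{appl} derives rates of
convergence from them. Section \ref{outlook} describes what remains open. The
proofs are collected in Appendix \ref{app}.

\section{Local Error Analysis}\label{main}

\subsection{Basic Assumptions and Notation}

We fix $d$ and $\alpha\in(0,1)$ and assume $m\geq2$. A union bound over all
cubes, and comparison with the maximum over single pixels, show that $q_\alpha$
has order $\sigma\sqrt{\log m}$ as $m\to\infty$.

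The cubes of side $k$ in $X$ form the system $\cS_k$, and $v_S$ denotes the mean
of $v$ on $S$. Thus $\mu_S(v)=k^{d/2}\abs{v_S}$ for $S\in\cS_k$. The norms
$\norm{\cdot}_p$ are not normalized. An \emph{edge} $e$ is a pair of
neighbouring pixels, and $\nabla_eu$ is the difference of $u$ along it. With
$Du(x)$ the vector of forward differences (a component is zero if the neighbour
is missing), let
\[
  TV_1(u)=\sum_x\abs{Du(x)}_2,\qquad
  TV_2(u)=\frac12\sum_x\abs{Du(x)}_2^2,\qquad
  \TVa(u)=\sum_e\abs{\nabla_eu}.
\]
The first two are the functionals considered in \cite{FMM12}. The third is the
anisotropic total variation, and $TV_1\leq\TVa$.

\subsection{Ghost Textures in the Plane}\label{sec:ghost}

Let $d=2$, let $L$ be a multiple of $28$ and let $W\geq2$ be an integer. Put
$Q_k=\{-k+1,\dots,k\}^2$ and assume that, after a shift of coordinates,
$Q_{L+W+1}\subset X$. The \emph{right bar} is
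\[
  \{(k,y):L<k\leq L+W,\ -L<y\leq L\},
\]
and its \emph{gap} is the part with $-L/7<y\leq L/7$. Quarter turns about
$(\frac12,\frac12)$ produce three further bars with gaps. Let $\Omega$ be the
union of the bars and $\Gamma$ the union of the gaps, so that
\[
  n:=\#\Omega=8LW,\qquad \#\Gamma=n/7.
\]
Let $g=(-1)^k$ on $Q_k\setminus Q_{k-1}$. On each bar, $g$ is a pattern of
lengthwise stripes.

We define an image $u^0$ and its \emph{ghost} $u^*$. Both vanish outside
$\Omega$ and are invariant under the quarter turns, and $u^0=0$ on $\Gamma$.
\begin{enumerate}[a)]
\item \emph{For $J=TV_1$ or $J=\TVa$.} Outside the gap, each stripe consists of
two pieces of length $6L/7$. Cut these into groups of eight consecutive pixels
and call the fourth pixel of each group a \emph{dip}. Let $u^0=-qg$ at the dips
and $u^0=qg$ on the rest of $\Omega\setminus\Gamma$. Let $u^*=qg\chi_\Gamma$.
\item \emph{For $J=TV_2$.} Let $u^0=qg\chi_{\Omega\setminus\Gamma}$ and
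$u^*=\frac5{14}qg\chi_\Omega$.
\end{enumerate}

\begin{thm}\label{thm:ghost}
Let $d=2$, let $\cS$ consist of all squares and let $J\in\{TV_1,\TVa,TV_2\}$,
with $u^0$ and $u^*$ as above.
\begin{enumerate}[i)]
\item Let $q>0$, $0<\delta\leq\frac12$ and $1/\delta\leq W\leq\delta L$. If
$\norm{\eps}_2\leq\delta qn/m$, then every solution of \eqref{smre} satisfies
\[
  \sum_{x\in\Omega}\abs{\hat u(x)-u^*(x)}\leq C\delta^{1/4}qn
\]
with an absolute constant $C$.
\item Let $q=q_\alpha$. There are $c>0$ and choices of $L$ and $W$ such that the
following holds with probability tending to one as $m\to\infty$. For every
solution of \eqref{smre} there are at least $cm^2$ pixels $x$ with
\[
  u^0=0\ \text{ on }B(x,cm)\qquad\text{and}\qquad
  \abs{\hat u(x)}\geq q_\alpha/4,
\]
and $\Pi(\hat u,u^0)\geq cm$.
\end{enumerate}
\end{thm}

\begin{rem}
\begin{enumerate}[i)]
\item With total variation, the estimator erases the stripes where they are
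present and draws them at full contrast where they are absent.
\item The order $m$ is the worst possible. If $T(\eps)\leq q_\alpha$, the
constraints on single pixels give $\norm{\hat u-u^0}_\infty\leq2q_\alpha$ and
hence $\Pi\leq Cm$.
\item Choose $\sigma=\sigma_m$ such that $q_\alpha=1$. Then $u^0$ takes values
in $\{0,\pm1\}$ and $\sigma_m\to0$. The mean squared error of the raw data tends
to zero. That of the SMRE does not, even on the blank part of the image.
\end{enumerate}
\end{rem}

\subsection{The Selection Problem in Higher Dimensions}

One may hope to avoid ghosts by selecting a different point of the feasible set.
For $d\geq3$ no selection rule succeeds, and other convex window shapes do not
help.

\begin{thm}\label{thm:nogo}
Let $d\geq3$, $c_0>0$ and $L=\lfloor m/\log m\rfloor$. Let $S_0$ be the set of
lattice points of a convex set, contained in a cube of side $L$, with
$\#S_0\geq c_0L^d$. Assume that $\cS$ contains all translates of $S_0$ that lie
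in $X$, and that $\sigma\leq q\leq\sigma m^{o(1)}$. Then for every sequence of
possibly randomized estimators $\hat u$ there are images $u^0$ such that, for
each $\delta>0$,
\[
  \Prob\Bigl(T(Y-\hat u)\leq q\ \text{ and }\
  \Pi(\hat u,u^0)\leq m^{\frac{d-2}{2d-2}-\delta}\Bigr)\longrightarrow0
  \qquad(m\to\infty).
\]
\end{thm}

The theorem covers the system of all cubes with $q=q_\alpha$, and it allows any
functional $J$, including nonconvex and data-dependent ones. For volume images
the exponent is exact.

\begin{prop}\label{prop:sharp}
Let $d=3$, let $\cS$ consist of all cubes and let $m$ be a power of two. There
is an estimator that always satisfies $T(Y-\hat u)\leq C\sigma\sqrt{\log m}$ and
for which, with probability tending to one, $\Pi(\hat u,u^0)\leq Cm^{1/4}$ for
all $u^0$. The constant $C$ is absolute.
\end{prop}

\subsection{Capped Multipliers}

By Theorem \ref{thm:nogo}, a method that is locally adaptive in all dimensions
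must be allowed to violate some constraints. For $\kappa>0$ let
\[
  \cF(u)=\TVa(u)+\kappa\sum_{k=2}^mk^{-2-d/2}\sum_{S\in\cS_k}
  \bigl(\mu_S(Y-u)-q\bigr)_+ .
\]
A \emph{capped SMRE} is a solution of the convex problem
\begin{equation}\label{cap}
  \min_{u\in\R^X}\cF(u)\quad\text{s.t.}\quad\norm{Y-u}_\infty\leq q.
\end{equation}
Solutions exist by compactness. The Lagrange multiplier of a cube of side
$k\geq2$ is now at most $\kappa k^{-2-d/2}$. With this exponent, all cubes of
side about $k$ together exert a force of order at most $\kappa/k$ per pixel.
This scales like the curvature of a level set of diameter $k$.

\begin{thm}\label{thm:cap}
Let $d\geq1$, $\eta>0$ and $q=(1+\eta)q_\alpha$. There is
$\kappa_0=\kappa_0(d,\eta)>0$ such that for each $\kappa\in(0,\kappa_0]$ the
following holds with $C=C(d,\eta,\kappa)$. On the event $T(\eps)\leq q_\alpha$,
which has probability at least $\alpha$, we have for every $u^0$ and every
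solution $\hat u$ of \eqref{cap}:
\begin{enumerate}[i)]
\item $\TVa(\hat u)\leq\TVa(u^0)$.
\item For all $x\in X$ and $h=1,\dots,m$,
\[
  \abs{\hat u(x)-u^0(x)}\leq C\bigl(b(x,h)+qh^{-d/2}\bigr).
\]
In particular, $\hat u$ is locally adaptive.
\item If $d\geq2$, then
$\norm{\hat u-u^0}_2^2\leq C\bigl(q^2+q\,\TVa(u^0)\bigr)$.
\end{enumerate}
\end{thm}

\begin{rem}
Part ii) holds up to the boundary of $X$ and assumes nothing about $u^0$ outside
$B(x,h)$. The constant $\kappa$ does not depend on $m$, $\sigma$ or $u^0$, so it
need not be tuned to the data.
\end{rem}

\section{Applications}\label{appl}

In this section $\hat u$ is a capped SMRE as in Theorem \ref{thm:cap}, $\sigma$
is fixed and $m$ is large. All bounds hold on the same event of probability at
least $\alpha$.

\subsection{Non-parametric Regression}
Suppose that $\abs{u^0(y)-u^0(x)}\leq H(\abs{y-x}_\infty/m)^s$ for some pixel
$x$ and all $y$, with fixed $H>0$ and $s\in(0,1]$. Balancing the two terms in
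Theorem \ref{thm:cap} ii) gives
\[
  \abs{\hat u(x)-u^0(x)}\leq CH^{\frac d{2s+d}}
  \Bigl(\frac{\sigma^2\log m}{m^d}\Bigr)^{\frac s{2s+d}} .
\]
This is the usual rate of adaptive pointwise estimation, cf.\ \cite{Lep90}, and
$s$ and $H$ may vary with $x$.

\subsection{Image Denoising}
Let $d\geq2$ and $\TVa(u^0)\leq m^{d-1}$, the scaling of a sampled function of
bounded variation. Theorem \ref{thm:cap} iii) bounds the mean squared error by a
multiple of $\sqrt{\log m}/m$. This is the order of the minimax lower bound for
this class in \cite{SWT16}. For the images of Theorem \ref{thm:ghost} ii), the
error in the middle of the gaps falls from order $q_\alpha$ to at most
$Cq_\alpha/m$.

\section{Conclusion and Outlook}\label{outlook}

Requiring the residual to look like noise on every cube does not make an
estimator locally adaptive, and from dimension three on it excludes local
adaptivity. Capping the multipliers restores the property for anisotropic total
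variation.

Our results concern direct observations and sums of residuals. The counterexamples
depend on $m$ and use overlapping windows of growing size. They do not apply to
$d=1$ or to nested systems such as dyadic cubes. Nor do they contradict the
imaging experiments of \cite{FMM12}, which use squares of side at most $25$
together with squared residuals or a blur. We have not optimized $\kappa_0$ or
tested \eqref{cap} numerically. It remains open whether Theorem \ref{thm:cap}
holds for every fixed $\kappa$, whether it holds for $TV_1$, and which caps are
appropriate in deconvolution.

\appendix

\section{Proofs}\label{app}

For a cube $S$ let $o_S(w)$ be the mean of $\abs{w-w_S}$ on $S$. The \emph{soft
truncation} of $u$ at level $t>0$ is $\sign(u)(\abs u-t)_+$. We repeatedly use
that a box with all sides at least $k$ can be covered by subcubes of side $k$
with overlap at most $2^d$.

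\begin{lem}\label{lem:cubes}
Let $w\in\R^X$. The following hold with $C=C(d)$.
\begin{enumerate}[i)]
\item For $S\in\cS_k$ we have
$o_S(w)\leq k^{1-d}\sum_{e\subset S}\abs{\nabla_ew}$.
\item Let $S'\in\cS_{2k}$. Every $S\in\cS_k$ with $S\subset S'$ satisfies
$o_S(w)\leq Co_{S'}(w)$, and
\[
  \sum_{S'}\abs w\leq C\Bigl(\sum_{S\in\cS_k,\,S\subset S'}\abs{w_S}
  +k^do_{S'}(w)\Bigr).
\]
\item Let $z$ be the soft truncation of $w$ at level $t$. If
$\abs{z_S}>4o_S(z)$, then $w_S$ has the sign of $z_S$ and
$\abs{w_S}\geq\abs{z_S}+t/2$.
\end{enumerate}
\end{lem}

\begin{proof}
i) For independent uniform points $y,y'\in S$ we have
$o_S(w)\leq\mathbf E\abs{w(y)-w(y')}$. Move from $y$ to $y'$ one coordinate at a
time. The $i$-th move takes place on a line chosen uniformly among the $k^{d-1}$
lines of $S$ in direction $i$. It changes $w$ by at most the variation on that
line.

ii) The mean of $\abs{w-w_{S'}}$ on $S$ is at most $2^do_{S'}(w)$. This gives
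the first claim. It also shows that the mean of $\abs w$ on $S'$ is at most
$\abs{w_S}+(2^d+1)o_{S'}(w)$. Average over the $(k+1)^d$ subcubes $S$.

iii) Let $z_S>0$, say. By Markov's inequality, $z\leq0$ on less than a quarter
of $S$. Since $w-z=t$ where $z>0$, and $w-z\geq-t$ elsewhere, we get
$(w-z)_S\geq t/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ghost}}

By homogeneity we may take $q=1$ in part i). The assumptions give
\[
  \norm\eps_1\leq\delta n,\qquad\norm\eps_2\leq\delta\sqrt n,\qquad
  L\leq\delta n,\qquad W^2\leq\delta n.
\]
Single pixels are squares, so $\abs{\hat u-Y}\leq1$ and
$\abs{\hat u}\leq2+\abs\eps$. In particular it suffices to treat $\delta$ below
an absolute constant.

\emph{Step 1: A feasible competitor.}
On the right bar, $(u^0-u^*)(k,y)=(-1)^ka(y)$ with $\abs a\leq1$. In case a),
$a$ has sum $9L/14$ over each outer piece and sum $-2L/7$ over the gap. In case
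b) these sums are $27L/49$ and $-5L/49$. In both cases the partial sums of $a$
run from $0$ to $L$ without leaving $[0,L]$. Hence
\begin{equation}\label{profile}
  \sum_\Omega g\,(u^0-u^*)=\frac n2,\qquad
  \Bigl|\sum_{y\in I}a(y)\Bigr|\leq\min(\#I,L)\quad\text{for all intervals }I,
\end{equation}
where $a$ is extended by zero. Let $F_k=(-1)^k/2$ for $L<k<L+W$ and $F_k=0$
otherwise. Define $r(k,y)=(F_k-F_{k-1})a(y)$ on the right bar, extend $r$ to
$\Omega$ by quarter turns, and put $r=0$ elsewhere. Then $\abs r\leq1$, and
$r=u^0-u^*$ except on the $16L$ pixels in the first and last stripes of the bars.

We claim that $T(r)\leq1$. Let $S$ be a square of side $\ell$, with columns
$k_1<k\leq k_2$ and row set $I$. The right bar contributes
$(F_{k_2}-F_{k_1})\sum_Ia$ to $\sum_Sr$, and the other bars contribute in the
same way. So $\sum_Sr$ splits into four terms, one for each side of $S$. By
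\eqref{profile} each has modulus at most $\frac12\min(\ell,L)$. A term vanishes
unless its side runs between two stripes of a bar.

If at most two terms are nonzero, then $\abs{\sum_Sr}\leq\ell$. Otherwise we may
assume that both vertical sides and one horizontal side contribute. The latter
implies that $S$ has a column in $\{-L+1,\dots,L\}$, so the vertical sides lie
in different bars. Then $\ell\geq2L$ and $\abs{\sum_Sr}\leq2L\leq\ell$. This
proves the claim. Thus $Y-r$ is feasible, and
\begin{equation}\label{compete}
  J(\hat u)\leq J(u^0-r+\eps).
\end{equation}

\emph{Step 2: The estimator must contain stripes.}
The constraints for $Q_k$ and $Q_{k-1}$ show that the sum of $Y-\hat u$ over
$Q_k\setminus Q_{k-1}$ has modulus at most $4k$. Therefore
\[
  \sum_{Q_{L+W}\setminus Q_L}g\,(Y-\hat u)\leq4W(L+W)=\frac n2+4W^2.
\]
The range of summation consists of $\Omega$ and $4W^2$ further pixels. Together
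with \eqref{profile} this gives
\begin{equation}\label{forced}
  \sum_\Omega g\,(\hat u-u^*)\geq-C\delta n.
\end{equation}
For an edge $e=\{x,x'\}$ that joins two stripes of a bar, put
$p_e=g(x)\hat u(x)+g(x')\hat u(x')$. Then $\abs{p_e}=\abs{\nabla_e\hat u}$.
There are at most $n$ such edges, and all but $16L$ pixels of $\Omega$ lie on
two of them. Hence
\begin{equation}\label{across}
  \sum_ep_e\geq2\sum_\Omega gu^*-C\delta n.
\end{equation}

\emph{Step 3: Case a).}
Here $\sum_\Omega gu^*=n/7$ and $\TVa(u^0-r)\leq2n/7+CL$. Since
$\TVa(\eps)\leq4\norm\eps_1$, \eqref{compete} yields
$J(\hat u)\leq(\frac27+C\delta)n$.

Let $V_\perp$ and $V_\parallel$ be the sums over $\Omega$ of the absolute
forward differences of $\hat u$ across and along the stripes. The triangle
inequality in $\R^2$ gives
\[
  (V_\perp^2+V_\parallel^2)^{1/2}\leq TV_1(\hat u)\leq J(\hat u).
\]
By \eqref{across}, $V_\perp\geq(\frac27-C\delta)n$. It follows that
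$V_\parallel\leq C\sqrt\delta\,n$.

At a dip, $g\hat u\leq gY+1\leq\abs\eps$. On its group of eight, $g\hat u$
exceeds the value at the dip by at most the variation along the group.
Consequently
\[
  \sum_{\Omega\setminus\Gamma}(g\hat u)_+\leq8(V_\parallel+\norm\eps_1).
\]
On $\Gamma$ we have $g\hat u\leq1+\abs\eps$. Thus the positive part of
$g(\hat u-u^*)$ has sum at most $C\sqrt\delta\,n$ over $\Omega$. By
\eqref{forced} the same holds for the negative part.

\emph{Step 4: Case b).}
Now $\sum_e\abs{\nabla_e(u^0-r)}^2\leq(\frac57)^2n+CL$ and
$\sum_e\abs{\nabla_e\eps}^2\leq8\delta^2n$. So \eqref{compete} gives
$2TV_2(\hat u)\leq((\frac57)^2+C\delta)n$, while \eqref{across} gives
$\sum_ep_e\geq(\frac57-C\delta)n$.

Put $w=\hat u-u^*$. Inside a bar, $\abs{\nabla_ew}=\abs{p_e-\frac57}$ across the
stripes and $\nabla_ew=\nabla_e\hat u$ along them. Expanding the squares, we get
\[
  \sum_{e\text{ inside a bar}}\abs{\nabla_ew}^2
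  \leq2TV_2(\hat u)-\tfrac{10}7\sum_ep_e+(\tfrac57)^2n\leq C\delta n.
\]
Cover each bar by subsquares $S$ of side $j=\lceil\delta^{-1/4}\rceil\leq W$
with overlap at most four. Feasibility gives $\abs{(\hat u-Y)_S}\leq1/j$, and
the alternating signs give $\abs{(u^0-u^*)_S}\leq1/j$. Hence
$\abs{w_S}\leq2/j+\abs{\eps_S}$. By Lemma \ref{lem:cubes} i) and the
Cauchy--Schwarz inequality,
\[
  \sum_\Omega\abs w\leq C\bigl(n/j+\norm\eps_1+j\sqrt\delta\,n\bigr)
  \leq C\delta^{1/4}n.
\]
This completes part i).

\emph{Step 5: Part ii).}
Fix a small $\delta$, let $L$ be the largest multiple of $28$ below $m/5$, and
let $W=\lfloor\delta L\rfloor$. Then $n$ has order $m^2$. Since
$\mathbf E\norm\eps_2^2=\sigma^2m^2$ and $q_\alpha/\sigma\to\infty$, part i)
applies with probability tending to one.

The gaps contain $n/14$ pixels in their middle halves ($-L/14<y\leq L/14$ on the
right bar). For each such $x$ we have $u^0=0$ on $B(x,L/14)$ and
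$\abs{u^*(x)}\geq5q_\alpha/14$. If $\delta$ is small enough, part i) shows that
$\abs{\hat u(x)}\geq q_\alpha/4$ for at least half of them. Finally,
$\cE(x)\leq14\sigma\sqrt{\log m}/L$ at these pixels. \qed

\subsection{Proof of Theorem \ref{thm:nogo}}

We construct a random image for which the probability in question tends to zero
on average. Some realization then does at least as well.

Choose $n=\lfloor(\log m)/4\rfloor$ translates $S_1,\dots,S_n$ of $S_0$, spaced
by $3L$ along the first axis, such that $S_i$ and $S_i+e_1$ lie in $X$. Here
$e_1$ is the first unit vector. Put
\[
  F_i=S_i\setminus(S_i+e_1),\qquad F_i'=(S_i+e_1)\setminus S_i,\qquad
  F=\bigcup_iF_i.
\]
By convexity, $F_i$ and $F_i'$ each have exactly one point on every line in
direction $e_1$ that meets $S_i$. Their common cardinality $p$ therefore
satisfies $c_0L^{d-1}\leq p\leq L^{d-1}$.

Let $a=16qL^{d/2}/p$, and let $h$ be the largest integer with
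$a^2h^{d-1}\leq\sigma^2/\log^2m$. Then
\begin{equation}\label{sizes}
  h=m^{\frac{d-2}{d-1}+o(1)}=o(L),\qquad
  ah^{d/2}=\sigma m^{\frac{d-2}{2d-2}+o(1)}.
\end{equation}
Partition $\Z^d$ into cubic cells $Z$ of side $h$. With independent fair bits
$\beta_Z\in\{0,1\}$, set
\[
  u^0=a\sum_Z\beta_Z\chi_{Z\cap F}.
\]
Each cell contains at most $h^{d-1}$ points of $F$, and $u^0$ vanishes on every
$F_i'$. The following three events have probability tending to one.
\begin{enumerate}[(A)]
\item $\sum_{F_i}u^0\geq ap/3$ for all $i$. By Chebyshev's inequality this fails
with probability at most $9nh^{d-1}/p$.
\item $\abs{\sum_{F_i}\eps-\sum_{F_i'}\eps}\leq qL^{d/2}$ for all $i$. This
fails with probability at most $2n/L$.
\item $\Prob(\beta_Z=0\mid Y)\geq1/3$ for all $Z$. Indeed, the log-likelihood
ratio of a cell is distributed as $\pm s^2/2+sG$, with $G$ standard normal and
$s\leq1/\log m$. Its modulus is at most $\log2$ in all cells, except with
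probability at most $2m^d\exp(-c\log^2m)$.
\end{enumerate}

Let $x_i$ be the first maximizer of $\abs{\hat u}$ on $F_i\cup F_i'$ in a fixed
ordering. Suppose that (A) and (B) hold and that $T(Y-\hat u)\leq q$.
Subtracting the constraints for $S_i$ and $S_i+e_1$ gives
\[
  2p\abs{\hat u(x_i)}\geq\sum_{F_i}\hat u-\sum_{F_i'}\hat u
  \geq\frac{ap}3-3qL^{d/2}\geq\frac{ap}8 .
\]
So $\abs{\hat u(x_i)}\geq a/16$ for every $i$.

Now condition on $Y$ and on any randomization in $\hat u$. The points $x_i$ are
then fixed and the bits remain independent. Each $B(x_i,h)$ meets at most $3^d$
cells, and different $i$ involve different cells. On (C), the conditional
probability that $u^0$ vanishes on none of the sets $B(x_i,h)$ is thus at most
$(1-3^{-3^d})^n$, which tends to zero. If $u^0$ vanishes on $B(x_i,h)$ and
$\abs{\hat u(x_i)}\geq a/16$, then
\[
  \Pi(\hat u,u^0)\geq\frac{ah^{d/2}}{16\sigma\sqrt{\log m}}.
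\]
The assertion follows from \eqref{sizes}. \qed

\subsection{Proof of Proposition \ref{prop:sharp}}

We threshold in a basis of thin plates. Let $A$ be a power of two with
$\sqrt m\leq A<2\sqrt m$. The Haar basis of $\R^X$ consists of a constant and of
seven types of wavelets on each dyadic cube of side $\ell\geq2$. For each type
fix a coordinate direction in which it oscillates. The wavelets of one type and
side $\ell$ with the same position in this direction form a two-dimensional
array, which we call a layer. Cut each layer into dyadic square blocks with
$\min(A,m/\ell)$ entries per side, and apply the two-dimensional Haar transform
within each block.

The result is an orthonormal basis $\Psi$. Each nonconstant $\psi\in\Psi$ has
sum zero and is supported on a box of format $\ell\times s\times s$, where
$\ell\leq s\leq A\ell$ are dyadic. On this box
$\abs\psi=(\ell s^2)^{-1/2}$. Every pixel lies in $O(1)$ supports of each
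format. We claim that
\begin{equation}\label{l1}
  \sum_{\psi\in\Psi}\abs{\langle\chi_S,\psi\rangle}\leq Ck^{3/2}
  \qquad\text{for }S\in\cS_k.
\end{equation}

For given type and $\ell$, the original Haar coefficients of $\chi_S$ vanish
outside two layers. On each layer they form a combination of at most nine
indicators of rectangles with sides at most $\nu=k/\ell+2$. The weights in this
combination have modulus at most $\min(\ell,k)^3\ell^{-3/2}$.

The transform of one such indicator has $O(\nu/t)$ nonzero wavelet coefficients
of size at most $t$ at each dyadic scale $t\leq\nu$. At each larger scale it has
$O(1)$ coefficients of size at most $\nu^2/t$. The block averages contribute
$O(\nu+\nu^2/A)$ in total. Its $\ell^1$-norm is therefore
$O(\nu\log\nu+\nu^2/A)$. Hence the left side of \eqref{l1} is at most
\[
  k^{3/2}+C\sum_{\ell\leq k}\Bigl(k\sqrt\ell\,\log\frac{2k}\ell
  +\frac{k^2}{A\sqrt\ell}\Bigr)+C\sum_{\ell>k}k^3\ell^{-3/2},
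\]
with sums over dyadic $\ell$. As $A\geq\sqrt k$, this proves \eqref{l1}.

Let $\hat u$ keep those coefficients of $Y$ in $\Psi$ whose modulus exceeds
$\lambda=6\sigma\sqrt{\log m}$. By \eqref{l1}, $T(Y-\hat u)\leq C\lambda$. With
probability tending to one, all noise coefficients are at most $\lambda/2$ in
modulus. In that case
\[
  \abs{\langle\hat u-u^0,\psi\rangle}\leq
  \min(\abs{\langle u^0,\psi\rangle},2\lambda).
\]
Fix $x$ and $h$. A nonconstant $\psi$ with $\psi(x)\neq0$ and $s\leq h$ is
supported in $B(x,h)$, so it contributes at most $b(x,h)$ to the error at $x$.
There are $O(\log^2m)$ such functions. The others contribute at most
\[
  2\lambda m^{-3/2}+C\lambda\sum_{s>h}\ \sum_{\ell\geq s/A}(\ell s^2)^{-1/2}
  \leq C\lambda\sqrt A\,h^{-3/2}.
\]
Minimizing over $h$ gives $\Pi\leq Cm^{1/4}$. \qed

\subsection{Proof of Theorem \ref{thm:cap}}

We first prove a deterministic statement that involves the data in one region
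only.

\begin{prop}\label{prop:local}
Let $0<\theta<1$. There is $\kappa_0(d,\theta)>0$ such that the following holds
for $0<\kappa\leq\kappa_0$ and $q>0$. Let $B=B(x_0,h)$ with $h\in\{1,\dots,m\}$,
and let $a\in\R$ satisfy $\mu_S(Y-a)\leq\theta q$ for all cubes $S\subset B$.
Then every solution of \eqref{cap} satisfies
\[
  \abs{\hat u(x_0)-a}\leq C(d,\theta,\kappa)\,qh^{-d/2}.
\]
\end{prop}

\begin{proof}
We may assume $a=0$ and $q=1$. Then $\abs Y\leq\theta$ and $\abs{\hat u}\leq2$
on $B$. Three constants will be chosen in this order: an integer $N\geq2$
depending on $d$, then $\kappa_0$, and then $\gamma\in(0,1]$ depending on
$\kappa$.

\emph{Step 1: Optimality conditions.}
Call $\zeta$ \emph{admissible} if it vanishes outside $B$ and $\zeta\hat u>0$
wherever $\zeta\neq0$. For $y\in B$, both $0$ and $\hat u(y)$ lie in
$[Y(y)-1,Y(y)+1]$. So $\hat u-\tau\zeta$ is feasible in \eqref{cap} for small
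$\tau>0$. By the first order condition there is a subgradient of $\cF$ at
$\hat u$ whose inner product with every admissible $\zeta$ is nonpositive, that
is,
\begin{equation}\label{kkt}
  \sum_e\xi_e\nabla_e\zeta
  +\kappa\sum_{k\geq2}k^{-2}\sum_{S\in\cS_k}s_S\zeta_S\leq0.
\end{equation}
Here $\xi_e\in[-1,1]$ is a subgradient of $\abs\cdot$ at $\nabla_e\hat u$, and
$s_S\in[-1,1]$ is a subgradient of $(\abs\cdot-k^{-d/2})_+$ at $(\hat u-Y)_S$.
For $S\in\cS_k$ with $S\subset B$ we have $\abs{Y_S}\leq\theta k^{-d/2}$, whence
\begin{equation}\label{signs}
\begin{gathered}
  s_S\hat u_S\geq0,\qquad
  s_S=0\ \text{ if }\abs{\hat u_S}<(1-\theta)k^{-d/2},\\
  s_S=\sign(\hat u_S)\ \text{ if }\abs{\hat u_S}\geq2k^{-d/2}.
\end{gathered}
\end{equation}
Each pixel lies in at most $k^d$ cubes of side $k$, so
$\sum_{S\in\cS_k}\abs{\zeta_S}\leq\norm\zeta_1$.

\emph{Step 2: Selection of a point and a scale.}
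Put $\rho(y)=h-\abs{y-x_0}_\infty$ and let $x$ maximize
$\abs{\hat u}\rho^{d/2}$ on $B$. There is nothing to prove if the maximum is
zero, so by symmetry let $M:=\hat u(x)>0$. Set
\[
  R=\rho(x)/2,\qquad B'=B(x,R)\subset B,\qquad
  \ell=\lceil(8/M)^{2/d}\rceil\geq2.
\]
Then $8\ell^{-d/2}\leq M\leq8(2/\ell)^{d/2}$. Since
$\abs{\hat u(x_0)}h^{d/2}\leq M(2R)^{d/2}$, it suffices to bound $R/\ell$. We
may therefore assume $R\geq2N\ell$, which implies $m\geq8\ell$.

On $B'$ we have $\rho>R$ and thus $\abs{\hat u}\leq2^{d/2}M$. With
$c_1=\frac14((1-\theta)/8)^{2/d}$, it follows from \eqref{signs} that
\begin{equation}\label{inactive}
  s_S=0\qquad\text{for all cubes }S\subset B'\text{ of side }k<c_1\ell.
\end{equation}

\emph{Step 3: The peak at $x$ has volume at least $c\ell^d$.}
For $r=0,\dots,\ell$ let
\[
  A_r=\{y\in X:\abs{y-x}_\infty\leq r,\ \hat u(y)\geq M\},\qquad n_r=\#A_r.
\]
Then $1\leq n_r\leq(3\ell)^d\leq m^d/2$. By the edge isoperimetric inequality
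\cite{BL91}, every $A\subset X$ with $1\leq\#A\leq m^d/2$ is joined to
$X\setminus A$ by at least $(\#A)^{1-1/d}$ edges.

Take $\zeta=\chi_{A_r}$ in \eqref{kkt}, where $r<\ell$. An edge from $A_r$ to a
pixel with $\hat u<M$ contributes $1$. Every other edge leaving $A_r$ ends in
$A_{r+1}\setminus A_r$ and contributes at least $-1$. By \eqref{inactive}, only
cubes of side at least $c_1\ell$ contribute. Hence
\[
  n_r^{1-1/d}-4d(n_{r+1}-n_r)\leq\frac{2\kappa}{c_1\ell}\,n_r
  \leq\frac{6\kappa}{c_1}\,n_r^{1-1/d}.
\]
For $\kappa\leq c_1/12$ we get $n_{r+1}\geq n_r+n_r^{1-1/d}/(8d)$. So
$n_r^{1/d}$ grows by at least a constant in each step, and
\begin{equation}\label{volume}
  n_\ell\geq c(d)\ell^d.
\end{equation}

\emph{Step 4: A weighted energy inequality.}
Let $z$ be the soft truncation of $\hat u$ at level $M/2$, and put
\[
  \Phi(y)=\exp(-\gamma\abs{y-x}_\infty/\ell),\qquad
  \Phi_0=\exp(-\gamma R/(2\ell)),\qquad\varphi=(\Phi-\Phi_0)_+ .
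\]
For a cube or edge $S$ let $\varphi^S$ be the minimum of $\varphi$ on $S$. If
$S$ has diameter at most $k$ with respect to $\abs\cdot_\infty$, then
\begin{equation}\label{weight}
  0\leq\varphi(y)-\varphi^S\leq\frac{\gamma k}\ell\,\Phi(y)\chi_{B'}(y)
  \qquad(y\in S).
\end{equation}
Define
\[
  I=\sum_{B'}\Phi\abs z,\qquad V=\sum_e\varphi^e\abs{\nabla_ez},\qquad
  P=\sum_{k=\ell}^{2\ell}k^{-2}\sum_{S\in\cS_k}\varphi^S\abs{z_S}.
\]
We insert the admissible function $\zeta=\varphi z$ into \eqref{kkt}. Since $z$
is a nondecreasing function of $\hat u$, we have
$\xi_e\nabla_ez=\abs{\nabla_ez}$. By \eqref{weight}, the sum over edges is at
least $V-2d\gamma I/\ell$.

Cubes of side $k>N\ell$ contribute at least $-\kappa I/(N\ell)$ in total. A cube
of side $k\leq N\ell$ that meets the support of $\varphi$ lies in $B'$. If
$k<c_1\ell$, it contributes nothing by \eqref{inactive}. For the remaining such
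cubes we claim that
\begin{equation}\label{restoring}
  s_Sz_S\geq\mathbf 1_{\{k\geq\ell\}}\abs{z_S}-8o_S(z).
\end{equation}
This is clear if $\abs{z_S}\leq4o_S(z)$. Otherwise Lemma \ref{lem:cubes} iii)
shows that $\hat u_S$ has the sign of $z_S$ and that
$\abs{\hat u_S}\geq M/4\geq2\ell^{-d/2}$. Then \eqref{restoring} follows from
\eqref{signs}.

Lemma \ref{lem:cubes} i) gives $\sum_{S\in\cS_k}\varphi^So_S(z)\leq kV$.
Combining this with \eqref{weight} and \eqref{restoring}, we obtain for
$\max(2,c_1\ell)\leq k\leq N\ell$
\[
  \sum_{S\in\cS_k}s_S\zeta_S\geq
  \mathbf 1_{\{k\geq\ell\}}\sum_{S\in\cS_k}\varphi^S\abs{z_S}
  -8kV-\frac{\gamma k}\ell I.
\]
The sum of $1/k$ over this range is at most $\Lambda=1+\log(N/c_1)$. Thus
\eqref{kkt} yields
\[
  V+\kappa P\leq8\kappa\Lambda V
  +\Bigl(\gamma(2d+\kappa\Lambda)+\frac\kappa N\Bigr)\frac I\ell.
\]
Set $\kappa_0=\min(c_1/12,1/(16\Lambda))$. For $\kappa\leq\kappa_0$ we have
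$1-8\kappa\Lambda\geq\frac12\geq\kappa$, and therefore
\begin{equation}\label{energy}
  \ell(V+P)\leq\Bigl(\frac{(2d+1)\gamma}\kappa+\frac1N\Bigr)I.
\end{equation}

\emph{Step 5: Conclusion.}
Since $\sum_{k=\ell}^{2\ell}k^{-2}\geq1/(4\ell)$, some $k\in[\ell,2\ell]$
satisfies $\sum_{S\in\cS_k}\varphi^S\abs{z_S}\leq4\ell P$. Cover $X$ by cubes
$S'$ of side $2k$ with overlap at most $2^d$. Apply Lemma \ref{lem:cubes} ii)
and i) to $z$ on each $S'$, multiply by $\varphi^{S'}$ and sum. Using
$\varphi^{S'}\leq\varphi^S$ for $S\subset S'$ and \eqref{weight}, we find
\[
  I-\Phi_0\sum_{B'}\abs z\leq\sum_X\varphi\abs z
  \leq C_0\bigl(\ell P+\ell V+\gamma I\bigr),
\]
where $C_0\geq1$ depends only on $d$. Choose $N=\lceil4C_0\rceil$, and choose
$\gamma$ with $C_0\gamma(1+(2d+1)/\kappa)\leq\frac14$. By \eqref{energy}, the
right side is then at most $I/2$. Hence
\[
  I\leq2\Phi_0\sum_{B'}\abs z\leq CMR^d\exp(-\gamma R/(2\ell)).
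\]
On the other hand, $z\geq M/2$ and $\Phi\geq\exp(-1)$ on $A_\ell$, so
\eqref{volume} gives $I\geq cM\ell^d$. Thus
$(R/\ell)^d\exp(-\gamma R/(2\ell))\geq c$, which bounds $R/\ell$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cap}]
i) On the given event $u^0$ is feasible in \eqref{cap} and incurs no penalty.
Therefore
\begin{equation}\label{basic}
  \TVa(\hat u)\leq\cF(\hat u)\leq\cF(u^0)=\TVa(u^0).
\end{equation}

ii) Let $\tau=\eta/(2+2\eta)$, so that $T(\eps)\leq(1-2\tau)q$. Fix $x$ and let
$h_*$ be the largest $h\in\{1,\dots,m\}$ with $b(x,h)(2h)^{d/2}\leq\tau q$. It
exists because $b(x,1)=0$. Proposition \ref{prop:local} applies on $B(x,h_*)$
with $a=u^0(x)$ and $\theta=1-\tau$. It gives
\[
  \abs{\hat u(x)-u^0(x)}\leq Cqh_*^{-d/2}.
\]
This proves the claim for $h\leq h_*$. For $h>h_*$ it follows from
$b(x,h)\geq b(x,h_*+1)>\tau q(4h_*)^{-d/2}$.

iii) Put $w=\hat u-u^0$ and $V_0=\TVa(u^0)$. For $S\in\cS_k$ let
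$\omega_S=(\abs{(\hat u-Y)_S}-qk^{-d/2})_+$. By feasibility and \eqref{basic},
\[
  \norm w_\infty\leq2q,\qquad\TVa(w)\leq2V_0,\qquad
  \sum_{k\geq2}k^{-2}\sum_{S\in\cS_k}\omega_S\leq V_0/\kappa.
\]
Let $z^t$ be the soft truncation of $w$ at level $t$, and let
$t_0=4q(8/m)^{d/2}$. The claim is immediate if $t_0\geq2q$. Otherwise
\begin{equation}\label{layer}
  \norm w_2^2\leq2m^dt_0^2+2\norm{z^{t_0}}_2^2
  \leq Cq^2+4\int_{t_0}^{2q}\norm{z^t}_1\,dt.
\end{equation}

For $t\in[t_0,2q]$ let $\ell=\lceil(4q/t)^{2/d}\rceil$. Then
$2\leq\ell\leq m/4$, and $\ell\leq8q/t$ because $d\geq2$. For $S\in\cS_k$ with
$k\geq\ell$ we have $(\abs{w_S}-t/2)_+\leq\omega_S$. So Lemma \ref{lem:cubes}
iii) gives
\[
  \abs{z^t_S}\leq4o_S(z^t)+\omega_S.
\]
Put $P(t)=\sum_{k=\ell}^{2\ell}k^{-2}\sum_{S\in\cS_k}\omega_S$ and pick
$k\in[\ell,2\ell]$ with $\sum_{S\in\cS_k}\omega_S\leq4\ell P(t)$. Cover $X$ by
cubes $S'$ of side $2k$ as before. For any $A>1$,
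\[
  o_{S'}(z^t)\leq o_{S'}(z^t-z^{At})+2\abs{z^{At}}_{S'}.
\]
Lemma \ref{lem:cubes} ii) and i) now yield, with $C_1=C_1(d)\geq1$,
\[
  \norm{z^t}_1\leq C_1\Bigl(\frac qt\,P(t)+\frac qt\,\TVa(z^t-z^{At})
  +\norm{z^{At}}_1\Bigr).
\]

Take $A=2C_1$ and integrate over $[t_0,2q]$. After the substitution $t'=At$, the
last term is at most half of the left side. Each $k$ occurs in $P(t)$ only while
$k/4\leq(4q/t)^{2/d}\leq k$, so $\int P(t)\,dt/t\leq CV_0/\kappa$. Finally,
$\abs{\nabla_e(z^t-z^{At})}$ is the length of the set of those $s$ between the
two values of $w$ on $e$ that satisfy $t<\abs s<At$. By Fubini's theorem,
\[
  \int_0^\infty\TVa(z^t-z^{At})\,\frac{dt}t=\TVa(w)\log A.
\]
Hence the integral in \eqref{layer} is at most $CqV_0$.
\end{proof}

\end{document}
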